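\documentclass[10pt,reqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gst}{\geq_{\mathrm{st}}}

\begin{document}

\noindent{\Large \textbf{Feige's inequality along an i.i.d.\ sequence: the constant $1/2$ on average and a one-sided arcsine law}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract: Let $S_k$ be the partial sums of i.i.d.\ non-negative random variables with mean one. We prove that the number of indices $k\leq n$ with $S_k<k+1$ has expectation at least $n/2$ and dominates the discrete arcsine law in the increasing convex order. The domination holds in the usual stochastic order for every $n$ if the variables are integer-valued, and in the limit $n\to\infty$ for any fixed distribution. It follows that, among centred L\'evy processes without negative jumps, Brownian motion spends stochastically the longest time above zero.

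\section{Introduction}

This note concerns the inequality conjectured by Feige \cite{fei},
\begin{equation}\label{feige}
\Pp(S_n<n+1)\geq 1/e,\qquad S_n=X_1+\dots+X_n,
\end{equation}
where the $X_i$ are independent and non-negative with mean one.

Egozcue and Fuentes Garc\'{\i}a \cite{ego} proved (\ref{feige}) for identically distributed variables with values $0$ and $x$, by locating the lowest point of a binomial sawtooth. The general case was settled in \cite{fu,nie}, building on \cite{vla}. The optimal bound is now known at every threshold, for independent variables \cite{ling} and for i.i.d.\ variables \cite{chi}. The worst case in (\ref{feige}) is itself i.i.d., with values $0$ and $n+1$. So at a single $n$ nothing is gained by assuming a common distribution.

We show that much is gained along the sequence $S_1,\dots,S_n$. Let
\[
G_n=\#\{1\leq k\leq n:\ S_k<k+1\}.
\]
If a player pays one unit per round for the fair prize $X_i$, then $n-G_n$ is the time during which she is at least one stake ahead. For independent variables, (\ref{feige}) gives $\E[G_n]\geq n/e$, and the constant is optimal. For i.i.d.\ variables we find that the optimal constant is $1/2$, and that the distribution of $G_n$ is controlled by the discrete arcsine law
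\[
\Pp(A_n=j)=\alpha_j\alpha_{n-j}\quad(0\leq j\leq n),\qquad \alpha_k=\binom{2k}{k}4^{-k}.
\]
Recall that $A_n$ is a binomial variable whose success probability $Z$ is random, with $\Pp(Z\leq t)=\frac2\pi\arcsin\sqrt t$. In particular, $A_n/n\to Z$ in distribution.

Sparre Andersen \cite{spa} showed that $A_n$ is distributed as the number of positive sums of a walk with symmetric continuous steps. Recent sharp bounds for the probability of staying positive also assume symmetry \cite{ilk}. For other walks there are the limit theorems of Erd\H{o}s and Kac \cite{erd}, under finite variance, and of Spitzer \cite{spi}, when the probabilities of being positive converge in the Ces\`aro sense. We assume none of these conditions. Our tools are classical identities of fluctuation theory, which are stated in the Appendix. We write $U\gst V$ if $\Pp(U\geq t)\geq \Pp(V\geq t)$ for all $t$.

\begin{proposition}\label{p1}
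Let $X_1,X_2,\dots$ be i.i.d.\ non-negative random variables with mean one,\footnote{A smaller mean is also allowed. Adding to each $X_i$ an independent Bernoulli variable with mean $1-\E[X_i]$ can only decrease $G_n$, and it preserves integer values.} and let $n\geq1$.
\begin{enumerate}[(i)]
\item We have $G_n\gst n-G_n$. In particular,
\[
\frac1n\sum_{k=1}^n\Pp(S_k<k+1)\geq\frac12\qquad\text{and}\qquad \Pp\Bigl(G_n\geq\frac n2\Bigr)\geq\frac12 .
\]
\item For every non-decreasing convex function $\varphi$, we have $\E[\varphi(G_n)]\geq\E[\varphi(A_n)]$.
\item If the $X_i$ are integer-valued, then $G_n\gst A_n$.
\item For any fixed distribution of the $X_i$, integer-valued or not, and $0<t<1$,
\[
\liminf_{n\to\infty}\Pp(G_n\geq tn)\geq 1-\frac2\pi\arcsin\sqrt t .
\]
\end{enumerate}
\end{proposition}

These bounds are asymptotically sharp. If $X_1$ has positive finite variance, then $G_n/n\to Z$ in distribution by \cite{erd}, since $\Pp(k<S_k<k+1)\to0$. Three further observations explain the form of the statement.
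\begin{itemize}
\item A common distribution is needed. Let $X_1,\dots,X_m$ take the values $0$ and $m+1$, and let $X_i=1$ for $i>m$. Then $\E[G_n]/n\to(m/(m+1))^m$, which approaches $1/e$ as $m$ grows.
\item The margin $1$ cannot be replaced by $\delta\in(0,1)$ in (i). If $X_1$ takes the values $0$ and $1+\delta$, then $\Pp(S_1<1+\delta)=\delta/(1+\delta)<1/2$.
\item Averaging over $k$ is needed, even for one fixed distribution. There is an integer-valued one with $\liminf_k\Pp(S_k<k+1)=1/e$ (Lemma \ref{example}).
\end{itemize}

\begin{proof}[Proof of Proposition \ref{p1}]
If $X_1=1$ almost surely, then $G_n=n$. We exclude this case from now on. Put
\[
Y_i=X_i-1\geq-1,\qquad T_k=S_k-k,\qquad M_k=\max_{0\leq i\leq k}T_i,\qquad L_k=-\min_{0\leq i\leq k}T_i,
\]
where $T_0=0$. Primes on random variables denote an independent copy of the walk. For a sequence $(a_k)_{k\geq0}$ we write $a(s)=\sum_k a_ks^k$, as a formal power series, and $\bar a_k=a_0+\dots+a_{k-1}$, with $\bar a_0=0$. For instance, $\alpha(s)=(1-s)^{-1/2}$ and $\bar\alpha_k=2k\alpha_k$.

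Define three sequences by
\[
\beta_k=\frac{\E|T_{k+1}|}{(k+1)\,\E|T_1|},\qquad u(s)=\frac1{(1-s)\beta(s)},\qquad g(s)=(1-s)\beta(s)^2 .
\]
By Lemma \ref{positive}, all $u_k$ and all $g_k$ are non-negative. By definition,
\begin{equation}\label{conv}
u(s)\beta(s)=\frac1{1-s},\qquad \beta(s)=g(s)u(s).
\end{equation}
The first relation shows that $\Pp(H_n=j)=\beta_ju_{n-j}$, $0\leq j\leq n$, defines a probability distribution. We begin by proving that
\begin{equation}\label{compare}
G_n\gst H_n .
\end{equation}

Fix $j\geq0$. Let $W_0=M_j$ and $W_{i+1}=(W_i+Y'_{i+1})^+$. By Lemma \ref{positive}, $W_i$ is distributed as $M_{i+j}$. Let $\kappa$ be the first $i\geq0$ with $W_i<1$. As long as $W_i\geq1$ we have $W_i+Y'_{i+1}\geq0$, so $W_i=M_j+T'_i$ for $i\leq\kappa$. Hence $\kappa\leq i$ if and only if $M_j-L'_i<1$.

Since $T_0<1$, the event $G_{i+j}\geq j$ says that the $(j+1)$-th smallest of $T_0,\dots,T_{i+j}$ is less than $1$. So Lemma \ref{classical}(b) gives
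\begin{equation}\label{kappa}
\Pp(G_{i+j}\geq j)=\Pp(M_j-L'_i<1)=\Pp(\kappa\leq i).
\end{equation}

Let $\psi(y)=\E[(y+Y_1)^-]/\E[Y_1^-]$. Lemma \ref{positive} gives $\beta_k=\E[\psi(M_k)]$. The function $\psi$ is non-increasing and vanishes on $[1,\infty)$, so $\psi(W_i)=0$ when $\kappa>i$. When $\kappa=r\leq i$, we bound $W_i$ from below by restarting the recursion from $0$ at time $r$. The restarted value is independent of the event $\kappa=r$ and is distributed as $M_{i-r}$. Therefore
\[
\beta_{i+j}=\E[\psi(W_i)]\leq\sum_{r=0}^i\Pp(\kappa=r)\,\beta_{i-r}\qquad\text{for all } i\geq0 .
\]
Convolving both sides, as sequences in $i$, with the non-negative sequence $u$, we get from (\ref{conv})
\[
\Pp(H_{i+j}\geq j)=\sum_{l=0}^iu_l\beta_{i+j-l}\leq \Pp(\kappa\leq i).
\]
Together with (\ref{kappa}), this proves (\ref{compare}).

\medskip
\emph{Part (i).} By (\ref{conv}), $u(s)^2g(s)=1/(1-s)$. Hence the weights $u_iu_lg_r$, with $i+l+r=n$, are the distribution of a triple $(I_1,I_2,R)$ of non-negative integers with sum $n$. The variables $I_1$ and $I_2$ have the same distribution, which is that of $n-H_n$. Since $n-I_1\geq I_2$, we have $H_n\gst n-H_n$. Using (\ref{compare}) twice,
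\[
G_n\gst H_n\gst n-H_n\gst n-G_n .
\]
Taking expectations gives $\E[G_n]\geq n/2$. Also $\Pp(G_n\geq n/2)\geq\Pp(G_n\leq n/2)$, and these two probabilities add up to at least one.

\medskip
\emph{Part (ii).} The series $g'(s)u(s)=2\beta'(s)-\beta(s)/(1-s)$ has non-negative coefficients. This means that
\begin{equation}\label{growth}
2k\beta_k\geq\bar\beta_k,\qquad\text{that is,}\qquad \frac{\bar\beta_{k+1}}{\bar\beta_k}\geq1+\frac1{2k}\qquad(k\geq1).
\end{equation}
The sequence $\alpha$ satisfies (\ref{growth}) with equality. Hence
\begin{equation}\label{ratio}
\frac{\bar\beta_l}{\bar\alpha_l}\leq\frac{\bar\beta_j}{\bar\alpha_j}\leq\frac{\beta_j}{\alpha_j}\qquad(1\leq l\leq j).
\end{equation}

We may assume that $\varphi(0)=0$. Put $v_k=\E[\varphi(A_k)]$, $d_0=0$ and $d_k=v_k-v_{k-1}$. Realize all the $A_k$ as success counts in one sequence of trials with success probability $Z$. Then
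\[
d_k=\E\bigl[Z\bigl(\varphi(A_{k-1}+1)-\varphi(A_{k-1})\bigr)\bigr]\qquad(k\geq1),
\]
so $0=d_0\leq d_1\leq d_2\leq\cdots$. From $v(s)=\alpha(s)\sum_j\alpha_j\varphi(j)s^j$ and $d(s)=(1-s)v(s)$ we obtain $\sum_{k\leq j}\alpha_kd_{j-k}=\alpha_j\varphi(j)$. Summation by parts and (\ref{ratio}) now give
\[
\sum_{k=0}^j\beta_kd_{j-k}=\sum_{l=1}^j(d_{j-l+1}-d_{j-l})\bar\beta_l
\leq\frac{\beta_j}{\alpha_j}\sum_{l=1}^j(d_{j-l+1}-d_{j-l})\bar\alpha_l=\beta_j\varphi(j).
\]
Multiply by $u_{n-j}$ and sum over $0\leq j\leq n$. By (\ref{conv}), the left side becomes $d_0+\dots+d_n=\E[\varphi(A_n)]$. The right side becomes $\E[\varphi(H_n)]$, which is at most $\E[\varphi(G_n)]$ by (\ref{compare}).

\medskip
\emph{Part (iii).} For integer-valued variables, $\beta_k=\E[\psi(M_k)]=\Pp(M_k=0)$. This is the probability that the chain $W$, started from $0$, is at $0$ at time $k$. Its return time to $0$ is distributed as $\tau_-=\min\{k\geq1:T_k\leq0\}$. Splitting at the last visit to $0$ up to time $n$, we get $\sum_{j\leq n}\beta_j\Pp(\tau_->n-j)=1$ for all $n$. Thus $u_k=\Pp(\tau_->k)$, and the sequence $u$ is non-increasing.\footnote{In this case (\ref{compare}) is an equality in distribution. It then amounts to Sparre Andersen's product formula \cite{spa} combined with the ballot theorem \cite{tak}.}

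We shall prove that, for every non-decreasing function $\varphi$,
\begin{equation}\label{recursion}
2n\,\E[\varphi(H_n)]\geq\sum_{k=0}^{n-1}\Bigl(\E[\varphi(H_k)]+\E[\varphi(H_k+n-k)]\Bigr).
\end{equation}
Collecting the coefficient of each $\varphi(j)$, the left side minus the right side equals
\[
D=\sum_{i+j=n}\varphi(j)\bigl(2n\,u_i\beta_j-\bar u_i\beta_j-u_i\bar\beta_j\bigr).
\]
If $u$ and $\beta$ are both replaced by $\alpha$, every bracket vanishes. So the variables $A_k$ satisfy (\ref{recursion}) with equality. The functions $\varphi(\cdot+n-k)$ are again non-decreasing, and $H_0=A_0=0$. Hence (\ref{recursion}) implies $H_n\gst A_n$ by induction on $n$, and then (\ref{compare}) gives (iii).

It remains to show that $D\geq0$. Differentiate the first relation in (\ref{conv}) and divide by $u(s)$. This gives $g(s)u'(s)+\beta'(s)=\beta(s)/(1-s)$. Comparing coefficients here and in $\beta=gu$, we obtain
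\begin{equation}\label{three}
\beta_t=\sum_{l=0}^tu_lg_{t-l},\qquad 
\bar\beta_t=\sum_{l=0}^t(t+l)u_lg_{t-l},\qquad 
\bar\beta_t=\sum_{l=0}^t\bar u_lg_{t-l}.
\end{equation}
Put $c_t(i)=(t+i)u_i-\bar u_i$. The two expressions for $\bar\beta_t$ show that
\begin{equation}\label{zero}
\sum_{i=0}^tc_t(i)\,g_{t-i}=0 .
\end{equation}
For $i+j=n$, the first two identities in (\ref{three}) and the substitution $t=n-l$ give
\[
2n\,u_i\beta_j-\bar u_i\beta_j-u_i\bar\beta_j=\sum_{l=0}^ju_lg_{j-l}\bigl((2n-j-l)u_i-\bar u_i\bigr)=\sum_{t=i}^nu_{n-t}\,g_{t-i}\,c_t(i).
\]
Consequently,
\[
D=\sum_{t=0}^nu_{n-t}\sum_{i=0}^t\varphi(n-i)\,c_t(i)\,g_{t-i}.
\]
Now $c_t(0)=t\geq0$ and
\[
c_t(i+1)-c_t(i)=(t+i+1)(u_{i+1}-u_i)\leq0 .
\]
For fixed $t$, let $i_0$ be the largest $i\leq t$ with $c_t(i)\geq0$. By (\ref{zero}), we may replace $\varphi(n-i)$ by $\varphi(n-i)-\varphi(n-i_0)$ in the inner sum. This difference and $c_t(i)$ are both non-negative for $i\leq i_0$, and both non-positive for $i>i_0$. Since $u$ and $g$ are non-negative, $D\geq0$.

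\medskip
\emph{Part (iv).} The case of finite variance follows from \cite{erd}, so suppose that the variance is infinite. Let $\chi$ be the characteristic function of $Y_1$. By Fatou's lemma,
\[
\frac{1-|\chi(\theta)|^2}{\theta^2}=\E\left[\frac{1-\cos\theta(Y_1-Y_2)}{\theta^2}\right]\to\infty\qquad\text{as }\theta\to0 .
\]
Hence $\chi(\theta/\sqrt k)^k\to0$ for every $\theta\neq0$. Integrating against the standard normal density, we get $\E[e^{-T_k^2/(2k)}]\to0$. Thus $|T_k|/\sqrt k\to\infty$ in probability.

Let $X_i^*=\lfloor X_i+V_i\rfloor$, where the $V_i$ are uniform on $[0,1)$ and independent of each other and of the walk. These variables are i.i.d., non-negative and integer-valued, with mean one. Define $T_k^*$ and $G_n^*$ from them. The difference $T_k^*-T_k$ has mean zero and variance at most $k/4$. The probability that exactly one of $T_k$ and $T_k^*$ is less than $1$ is therefore at most
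\[
\Pp\bigl(|T_k-1|\leq|T_k^*-T_k|\bigr)\to0 .
\]
So $\E|G_n-G_n^*|=o(n)$. By (iii), $G_n^*\gst A_n$. Since $A_n/n$ converges in distribution to the continuous variable $Z$, the claim follows.
\end{proof}

We have not been able to prove (iii) for all distributions at finite $n$, although we expect it to hold.\footnote{Integer values were used only to show that $u$ is non-increasing. This can fail otherwise: for the values $0$ and $5/2$ one finds $u_3=0.208$ and $u_4=0.2224$.} The next result shows that both tails of $G_n$ always obey the arcsine bounds up to absolute constants. For comparison, $\Pp(A_n<j)=\Pp(A_n>n-j)\sim\frac2\pi\sqrt{j/n}$ when $j\to\infty$ and $j/n\to0$. It also bounds the probability that Feige's event occurs at every step. For $1\leq m\leq n$, let
\[
J(n,m)=\binom nm\left(\frac m{n+1}\right)^m\left(1-\frac m{n+1}\right)^{n-m}.
\]
This is the size of the $m$-th jump of the sawtooth in \cite{ego}, and $J(n,\lceil n/2\rceil)$ is the smallest jump.

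\begin{proposition}\label{p2}
Let $X_1,X_2,\dots$ be i.i.d.\ non-negative random variables with mean one. For $1\leq j\leq n$,
\begin{equation}\label{tails}
\Pp(G_n<j)\leq\sqrt{\frac{5j}{n+1}},\qquad \Pp(G_n>n-j)\geq\frac12\sqrt{\frac jn}.
\end{equation}
Moreover,
\begin{equation}\label{always}
\Pp(S_k<k+1\text{ for all }k\leq n)\geq J(n,\lceil n/2\rceil)\sim\sqrt{\frac2{\pi n}} .
\end{equation}
For odd $n$, equality holds in (\ref{always}) when the $X_i$ take the values $0$ and $2$.
\end{proposition}

Without a common distribution, even the order of magnitude in (\ref{always}) is lost. If $X_k$ takes the values $0$ and $k+1$, the probability equals $1/(n+1)$.

\begin{proof}
By (\ref{compare}), it is enough to prove the bounds for $H_n$. We use two facts. First, (\ref{growth}) implies that $\bar\beta_k/\sqrt k$ is non-decreasing. Second, $k\leq\bar u_k\bar\beta_k\leq2k$, because the products $u_i\beta_l$ add up to one on each line $i+l=\text{constant}$. Since $\beta$ is non-increasing (Lemma \ref{positive}), these facts and (\ref{growth}) give
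\[
\Pp(H_n>n-j)\geq\bar u_j\beta_n\geq\frac{j}{\bar\beta_j}\cdot\frac{\bar\beta_n}{2n}\geq\frac12\sqrt{\frac jn}.
\]

For the other tail, write $u(s)=1/(1-q(s))$, where $q_0=0$ and $q_k=\beta_{k-1}-\beta_k$. Lemma \ref{positive} gives $kq_k\leq\beta_k$. Hence the coefficients of $su'(s)=sq'(s)u(s)^2$ are at most those of
\[
(\beta(s)-1)u(s)^2=\frac{u(s)}{1-s}-u(s)^2 .
\]
As $u_0=1$, this gives $ku_k\leq\bar u_k$, and so $u_k\leq2/\bar\beta_k$ for $k\geq1$. We may assume that $5j\leq n+1$, since otherwise the bound is trivial. Then
\[
\Pp(H_n<j)=\sum_{l=0}^{j-1}\beta_lu_{n-l}\leq\frac{2\bar\beta_j}{\bar\beta_{n+1-j}}\leq2\sqrt{\frac j{n+1-j}}\leq\sqrt{\frac{5j}{n+1}}.
\]

Finally, $\Pp(H_n=n)=\beta_n$, and $\beta_n\geq J(n,\lceil n/2\rceil)$ by an inequality of Mattner (Lemma \ref{mattner}). The asymptotic value follows from Stirling's formula. For the values $0$ and $2$, the walk $T_k$ is the simple random walk. The reflection principle gives $\Pp(M_n=0)=\binom n{\lceil n/2\rceil}2^{-n}$, which equals $J(n,\lceil n/2\rceil)$ for odd $n$.
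\end{proof}

In continuous time the margin $1$ disappears, and so does the restriction to integer values. L\'evy's arcsine law \cite{lev} then becomes the extreme case of an inequality.

\begin{proposition}\label{p3}
Let $(\xi_s)_{s\geq0}$ be a L\'evy process with no negative jumps and $\E[\xi_1]=0$. For every $h>0$ and $0<t<1$,
\[
\Pp\left(\frac1h\int_0^h\mathbf 1\{\xi_s\leq0\}\,ds\geq t\right)\geq1-\frac2\pi\arcsin\sqrt t .
\]
Equality holds for Brownian motion.
\end{proposition}

\begin{proof}
By a linear change of time, we may take $h=1$. The characteristic exponent of $\xi$ is
\[
\Psi(\theta)=-\frac{\sigma^2\theta^2}2+\int_0^\infty(e^{i\theta x}-1-i\theta x)\,\nu(dx),\qquad\int_0^\infty\min(x,x^2)\,\nu(dx)<\infty .
\]
For $N\geq1$, put $x_N=\lfloor Nx\rfloor/N$ and $r_N=\int\lfloor Nx\rfloor\,\nu(dx)$. Let $\mu_N$ be the image of $\nu$ restricted to $[1/N,\infty)$ under $x\mapsto\lfloor Nx\rfloor$, plus mass $\sigma^2N^2/2$ at each of $\pm1$, plus mass $r_N$ at $-1$. This is a finite measure on $\{-1,1,2,\dots\}$ whose first moment is zero.

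Choose an integer $n\geq N$ larger than the total mass of $\mu_N$. Let the $Y_i$ be i.i.d.\ with distribution $\mu_N/n$, the remaining mass being placed at $0$. Proposition \ref{p1}(iii) applies to $X_i=Y_i+1$. Moreover,
\begin{align*}
n\bigl(\E[e^{i\theta Y_1/N}]-1\bigr)={}&\sigma^2N^2\Bigl(\cos\frac\theta N-1\Bigr)+\int_0^\infty(e^{i\theta x_N}-1-i\theta x_N)\,\nu(dx)\\
&+r_N\Bigl(e^{-i\theta/N}-1+\frac{i\theta}N\Bigr).
\end{align*}
Since $r_N/N^2\leq\int\min(x^2,x/N)\,\nu(dx)\to0$, the right side tends to $\Psi(\theta)$ as $N\to\infty$, by dominated convergence. Thus $T_n/N\to\xi_1$ in distribution. By Skorohod's theorem \cite[Theorem 16.14]{kal}, the processes $(T_{\lfloor ns\rfloor}/N)_{s\geq0}$ then converge in distribution to $\xi$ in the Skorohod topology.

Let $\Gamma(\omega)=\int_0^1\mathbf 1\{\omega_s\leq0\}\,ds$. Convergence of paths in this topology implies convergence at almost every $s$. By Fatou's lemma, the set $\{\Gamma\geq t\}$ is therefore closed. On the rescaled walk, $\Gamma\geq G_n/n$. The portmanteau theorem gives
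\[
\Pp(\Gamma(\xi)\geq t)\geq\limsup_{N\to\infty}\Pp(G_n\geq tn)\geq\lim_{n\to\infty}\Pp(A_n\geq tn)=\Pp(Z\geq t).
\]
Equality for Brownian motion is the theorem of \cite{lev}.
\end{proof}

\section*{Appendix}

In Lemmas \ref{classical}--\ref{mattner}, $T_k$ is any random walk whose steps $Y_i$ have mean zero and are not identically zero. We keep the notation introduced above, and put
\[
\tau_+=\min\{k\geq1:T_k>0\},\qquad\tau_-=\min\{k\geq1:T_k\leq0\}.
\]
Both times are finite almost surely. The first lemma is quoted from the literature.

\begin{lemma}\label{classical}
The following identities hold.
\begin{enumerate}[(a)]
\item (Kac \cite{kac}, see also \cite{spi}.) For $k\geq1$, $\E[M_k-M_{k-1}]=\E[T_k^+]/k$ and $\E[L_k-L_{k-1}]=\E[T_k^-]/k$.
\item (Wendel \cite{wen}, Port \cite{por}.) For $i,j\geq0$, the $(j+1)$-th smallest of $T_0,\dots,T_{i+j}$ is distributed as $M_j-L'_i$.
\item (Wiener--Hopf factorization \cite[Section XVIII.3]{fel}.) For $|s|<1$, $(1-\E[s^{\tau_+}])(1-\E[s^{\tau_-}])=1-s$.
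\end{enumerate}
\end{lemma}

\begin{lemma}\label{positive}
The variable $M_{k+1}$ is distributed as $(M_k+Y'_1)^+$, and $\beta_k=\E[\psi(M_k)]$. The sequence $\beta_k$ is positive and non-increasing, and $(k+1)\beta_k$ is non-decreasing. The sequences $u_k$ and $g_k$ are non-negative.
\end{lemma}

\begin{proof}
The first claim follows by separating the first step of the walk. Put $m_0=0$ and $m_k=\E|T_k|/(2k)$, so that $\beta_k=m_{k+1}/m_1$. Since $\E[T_k]=0$, both expectations in Lemma \ref{classical}(a) equal $m_k$. From $y^+=y+y^-$ we get
\[
m_{k+1}=\E[(M_k+Y'_1)^+]-\E[M_k]=\E[(M_k+Y'_1)^-]=m_1\E[\psi(M_k)].
\]
As $\psi$ is non-increasing and $M_k$ is non-decreasing, $\beta_k$ is non-increasing. By Jensen's inequality, $(k+1)\beta_k=\E|T_{k+1}|/\E|T_1|$ is non-decreasing, and so $\beta_k>0$. The expansion
\[
u(s)=\sum_{r\geq0}\Bigl(\sum_{k\geq1}(\beta_{k-1}-\beta_k)s^k\Bigr)^r
\]
shows that $u_k\geq0$.

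Let $\eta_\pm(s)=\E[s^{\tau_\pm}|T_{\tau_\pm}|]$. These series have finite non-negative coefficients and no constant term. The maximum increases only at the strict ascending ladder times, and by the corresponding ladder height. The pairs formed by the successive waiting times and heights are independent copies of $(\tau_+,T_{\tau_+})$. The same is true of $L_k$ and the weak descending ladder times, with $(\tau_-,|T_{\tau_-}|)$. Summing over the ladder times, we obtain
\[
m(s)=\frac{\eta_+(s)}{1-\E[s^{\tau_+}]}\qquad\text{and}\qquad m(s)=\frac{\eta_-(s)}{1-\E[s^{\tau_-}]}.
\]
Multiplying these and applying Lemma \ref{classical}(c) gives $(1-s)m(s)^2=\eta_+(s)\eta_-(s)$.\footnote{This is a time-dependent form of the classical fact that the product of the two mean ladder heights is half the variance, see \cite[Chapter XVIII]{fel}.} Hence $g(s)=\eta_+(s)\eta_-(s)/(m_1s)^2$ has non-negative coefficients.
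\end{proof}

The next inequality is due to Mattner \cite{mat}. We include a proof, which ends with the same comparison of $w(m)$ and $w(n-m)$ that appears in \cite{ego}.

\begin{lemma}\label{mattner}
For $n\geq1$, we have $\beta_n\geq\min_{1\leq m\leq n}J(n,m)=J(n,\lceil n/2\rceil)$.
\end{lemma}

\begin{proof}
Let $p=\Pp(Y_1>0)\in(0,1)$, and let $K$ be the number of positive steps among the first $n+1$. Given which steps are positive, the conditional mean of $T_{n+1}$ is $\E[Y_1^+](K-(n+1)p)/(p(1-p))$. Jensen's inequality and de Moivre's telescoping sum give, for each $0\leq k\leq n$,
\[
\beta_n=\frac{\E[T_{n+1}^+]}{(n+1)\E[Y_1^+]}\geq\frac{\E[(K-(n+1)p)\mathbf 1\{K>k\}]}{(n+1)p(1-p)}=\binom nkp^k(1-p)^{n-k}.
\]
Choose $k$ with $p\in[\frac k{n+1},\frac{k+1}{n+1}]$. The right side is log-concave in $p$, so its minimum on this interval is attained at an endpoint. The endpoint values are $J(n,k)$ and $J(n,k+1)$, where we set $J(n,0)=J(n,n+1)=1$. Finally, for $1\leq m<n$,
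\[
\frac{J(n,m+1)}{J(n,m)}=\frac{w(m)}{w(n-m)},\qquad w(x)=\Bigl(1+\frac1x\Bigr)^x .
\]
Since $w$ is increasing, the minimum is attained at $m=\lceil n/2\rceil$.
\end{proof}

\begin{lemma}\label{example}
There is a distribution on the non-negative integers, with mean one, whose i.i.d.\ sums satisfy $\liminf_n\Pp(S_n<n+1)=1/e$.
\end{lemma}

\begin{proof}
For $r\geq1$, let $\varepsilon_r=r/(r+1)!$ and $x_r=(r+1)!\,x_{r-1}$, with $x_0=1$. Then $\sum_r\varepsilon_r=1$ and $\sum_{l>r}\varepsilon_l=\varepsilon_r/r$. Let $X_1=x_r$ with probability $\varepsilon_r/x_r$ for each $r\geq1$, and $X_1=0$ otherwise.

Fix $0<\lambda<1$, take $n=\lfloor\lambda x_r/\varepsilon_r\rfloor$, and let $r\to\infty$. Among $X_1,\dots,X_n$, a value larger than $x_r$ appears with probability at most $1/r$. The number of values equal to $x_r$ converges in distribution to a Poisson variable $\Pi$ with mean $\lambda$. The sum of the smaller values has mean $n-\lambda x_r+o(x_r)$ and variance at most $nx_{r-1}\leq x_r^2/r$. Hence $(S_n-n-1)/x_r\to\Pi-\lambda$ in distribution, and $\Pp(S_n<n+1)\to e^{-\lambda}$ along these $n$. Letting $\lambda\to1$ shows that the lower limit is at most $1/e$. The reverse inequality is (\ref{feige}).
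\end{proof}

\end{document}
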